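\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\paragraph{Proof}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{The Limits of Risk Minimization for Learning from Satisfying Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the proposal of Pal and Pokhriyal \cite{PP} to learn the uniform distribution over the satisfying assignments of a Boolean function by minimizing a log loss that is convex and $\rho$-Lipschitz on a domain of radius $B$. With $\Lambda=B\rho$, their argument reaches variation distance $\epsilon$ after $O(\Lambda^2/\epsilon^4)$ samples. We show that the optimal number is $\Theta(\Lambda^2\log(1/\epsilon)/\epsilon)$, whereas Empirical Risk Minimization (ERM) needs $\Theta(\Lambda^2/\epsilon^4)$. In particular ERM, which fails on general convex problems in high dimension, has a dimension-free guarantee for the log loss. We also construct a well-specified model in which the unique ERM on $m$ samples has excess risk $\Omega(\Lambda^2/(\sqrt m\log m))$. This is tight up to the logarithm, and compares with $\Lambda/\sqrt m$ for Stochastic Gradient Descent.
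\end{abstract}

\section{Introduction}
Learning a Boolean function from positive examples goes back to Valiant \cite{Val}. De, Diakonikolas and Servedio \cite{DDS} posed a distributional version, \emph{Learning from Satisfying Assignments}. The learner sees uniform samples from $f^{-1}(1)$ and must estimate their distribution to within variation distance $\epsilon$. Continuous analogues appear in \cite{CDS}. These works restrict the class of $f$. Pal and Pokhriyal \cite{PP} assume instead a parametric model whose log loss is convex, $\rho$-Lipschitz and defined on a set of radius $B$, and they run Stochastic Gradient Descent (SGD). We ask how much can be obtained from this assumption, in terms of $\Lambda=B\rho$ alone.

The argument of \cite{PP} gives $O(\Lambda^2/\epsilon^4)$ samples. Their main theorem states the exponent $2$, which, as we explain in Section 3, needs an extra rounding step. We prove that the bound can be improved to $O(\Lambda^2\log(1/\epsilon)/\epsilon)$ and no further (Theorem \ref{opt}). Maximum likelihood, that is, ERM for the log loss, does not get there. It needs $\Theta(\Lambda^2/\epsilon^4)$ samples without rounding and $\Theta(\Lambda^2/\epsilon^2)$ with it (Theorems \ref{erm} and \ref{tv}).

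That ERM has any such bound does not follow from the theory of stochastic convex optimization. Shalev-Shwartz et al.\ \cite{SSSS} showed that ERM can fail in high dimension, and Feldman \cite{Fel} showed that dimension linear in the sample size $m$ is enough. Burla and Livni \cite{BL} recently obtained this with a unique minimizer. In dimension $d$ the worst excess risk of ERM is of order $\Lambda(d/m+1/\sqrt m)$ for $m\ge d$, up to logarithms \cite{CLY}. The dimension-free bounds we know of require a regularizer or a loss of generalized linear form \cite{SSSS,MOBR}, and the classical theory of maximum likelihood requires bracketing entropy \cite{WS}. We use only the fact that probabilities sum to one. When the target lies in the model, this bounds the excess risk of ERM by $O(\Lambda^2/\sqrt m)$ for $\Lambda\ge1$. Our main construction (Theorem \ref{kl}) shows that the second factor of $\Lambda$ is really there. For constant excess risk, SGD needs $O(\Lambda^2)$ samples and maximum likelihood needs $\tilde\Theta(\Lambda^4)$.

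\section{Risk Minimization}
Logarithms are natural and $X=\{-1,1\}^n$. A \emph{model} is a family of distributions $P_w$ on $X$, indexed by a compact convex set $W\subseteq\{w\in\mathbb R^d:\|w\|\le B\}$, such that every loss
\[
l(w,x)=-\log P_w(x)
\]
is convex and $\rho$-Lipschitz in $w$. Such a loss has a subgradient of norm at most $\rho$ at every point of $W$. We call $\Lambda=B\rho$ the \emph{size} of the model, and we place no bound on $n$ or $d$. This is the setting of Theorem 1 and Lemma 1 of \cite{PP}. We do not impose the special form $g(\langle w,x\rangle)$ that is adopted there for computing gradients.

Under a target $Q$ the risk of $w$ is $\KL(Q,P_w)+H(Q)$, where $H$ is the entropy. Put $\alpha(Q)=\min_w\KL(Q,P_w)$. We write $U_A$ for the uniform distribution on a nonempty set $A=f^{-1}(1)$. Every $P_w$ has full support, so $\alpha(U_A)=0$ forces $A=X$. We therefore allow $\alpha(U_A)$ to be small and positive. An \emph{ERM} is a minimizer $\hat w$ of $\sum_{i\le m}l(w,x_i)$, with ties broken by any fixed rule.

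Let $\TV(P,Q)=\frac12\sum_x|P(x)-Q(x)|$ and $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We use three standard facts.
\begin{itemize}
\item[(F1)] $h$ is a metric, $\TV^2\le h^2\le\KL$, and $h^2\le2\TV$.
\item[(F2)] If $Q\le e^aP$ pointwise, then $\KL(Q,P)\le(2+a)h^2(Q,P)$ \cite{BM}.
\item[(F3)] There is an absolute constant $C_1\ge1$ with the following property \cite{Bir}. Given a finite list $\mathcal L$ of distributions and $m$ samples from any $Q$, one can select $P\in\mathcal L$ so that, with probability at least $1-\delta$,
\[
h^2(Q,P)\le C_1\Big(\min_{P'\in\mathcal L}h^2(Q,P')+\frac{\log(|\mathcal L|/\delta)}m\Big).
\]
\end{itemize}
For two sets put $t=|A\cap A'|/\max(|A|,|A'|)$. Then $\TV(U_A,U_{A'})=1-t$ and $h^2(U_A,U_{A'})\ge2(1-\sqrt t)\ge1-t$. Hence
\begin{equation}\label{flat}
\TV(U_A,U_{A'})\le h^2(U_A,U_{A'}).
\end{equation}
The \emph{rounding} $[P]$ of $P$ is a distribution of the form $U_{A'}$ nearest to $P$ in $h$. By (\ref{flat}) and the triangle inequality,
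\begin{equation}\label{round}
\TV(U_A,[P])\le4h^2(U_A,P).
\end{equation}

Our examples use the product distributions
\[
G_v(y)=\prod_{j=1}^d\frac{e^{v_jy_j}}{2\cosh v_j},\qquad v\in\mathbb R^d,\ y\in\{-1,1\}^d.
\]
The function $v\mapsto-\log G_{\beta v}(y)$ has gradient $\beta(\tanh(\beta v)-y)$, of norm at most $2\beta\sqrt d$. Its Hessian is at least $0.4\beta^2I$ wherever $\|\beta v\|\le1$.

\section{Stochastic Gradient Descent and ERM}
Projected and averaged SGD with step $B/(\rho\sqrt m)$ returns $\bar w$ with $\E\,\KL(Q,P_{\bar w})\le\alpha(Q)+\Lambda/\sqrt m$ \cite{SB}. So $m=\Lambda^2/\epsilon^4$ samples give variation distance $O(\epsilon)$ when $\alpha(Q)\le\epsilon^2$. For a uniform target with $\alpha(Q)\le\epsilon$, inequality (\ref{round}) shows that $[P_{\bar w}]$ needs only $\Lambda^2/\epsilon^2$ samples.

The rounding cannot be omitted, even for $B=\rho=n=1$. Take $W=[-1,1]$ and $P_w=G_{\beta(w-1)}$ with $\beta^2=1/(8\sqrt m)$. Let the target be the uniform distribution $P_1$, and start at $0$. While the iterates stay in $[-\frac12,\frac12]$, their total drift is at most $2\beta^2\sqrt m=\frac14$. The noise is a martingale of total variance $\beta^2$. By Kolmogorov's inequality all iterates stay in that interval with probability at least $1-2/\sqrt m$. In that case $\TV(P_1,P_{\bar w})\ge\frac12\tanh(\beta/2)=\Omega(m^{-1/4})$.

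We now show that ERM obeys the same bounds in variation distance. The idea is to draw an artificial sample from the fitted distribution and to predict the real and the artificial samples with one common parameter. Bounding mutual information by the regret of a predictor is classical \cite{YB}, and its use to control overfitting is familiar from \cite{XR}. The first step is a Bayesian form of the regret bound for gradient descent.

\begin{lemma}\label{mart}
Let $w$ be a random point of $W$, let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_m$ be a filtration, and let $w_i=\E[w\mid\mathcal F_i]$. If each $z_i\in X$ is $\mathcal F_i$-measurable, then
\[
\sum_{i=1}^m\E\big[l(w_{i-1},z_i)-l(w,z_i)\big]\le\Lambda\sqrt m.
\]
\end{lemma}
\begin{proof}
Let $g_i$ be an $\mathcal F_i$-measurable subgradient of $l(\cdot,z_i)$ at $w_{i-1}$ with $\|g_i\|\le\rho$. The $i$th term is at most
\[
\E\langle g_i,w_{i-1}-w\rangle=\E\langle g_i,w_{i-1}-w_i\rangle\le\rho\,\E\|w_i-w_{i-1}\|.
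\]
Martingale increments are orthogonal, so $\sum_i\E\|w_i-w_{i-1}\|^2\le B^2$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{erm}
For every model of size $\Lambda$, every target $Q$ and every ERM $\hat w$,
\[
\E\,h^2(Q,P_{\hat w})\le3\alpha(Q)+\frac{12\Lambda}{\sqrt m}.
\]
If $Q$ belongs to the model, then also $\E\,\KL(Q,P_{\hat w})\le24\Lambda(1+\Lambda)/\sqrt m$.
\end{theorem}
\begin{proof}
Put $R=\Lambda\sqrt m$. Given the sample $S=(x_1,\dots,x_m)$, draw $Y=(y_1,\dots,y_m)$ i.i.d.\ from $P_{\hat w}$. Let $\mathcal F_i$ be generated by $x_{\le i}$ and $y_{\le i}$. Let $w_i=\E[\hat w\mid\mathcal F_i]$, and let $Q_i$ be the law of $x_i$ given $\mathcal F_{i-1}$. We bound the three steps of the path $Q,\ Q_i,\ P_{w_{i-1}},\ P_{\hat w}$.

First apply Lemma \ref{mart} with $w=\hat w$, $z_i=y_i$ and the filtration generated by $Y$ alone. Call the conditional means $w_i'$. Then $V(Y)=\prod_iP_{w'_{i-1}}(y_i)$ is a distribution on $X^m$ that does not depend on $S$. Therefore
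\[
I(S;Y)\le\E\log\frac{\prod_iP_{\hat w}(y_i)}{V(Y)}\le R.
\]
The $x_i$ are independent, so the chain rule gives
\begin{equation}\label{a}
\sum_i\E\,\KL(Q_i,Q)=\sum_iI(x_i;y_{<i}\mid x_{<i})\le\sum_iI(x_i;Y\mid x_{<i})=I(S;Y)\le R.
\end{equation}

Next apply the lemma to $(\mathcal F_i)$ with $z_i=x_i$. The empirical loss of $\hat w$ is at most that of the best fixed parameter, so
\[
\sum_i\E\,l(w_{i-1},x_i)\le R+mH(Q)+m\alpha(Q).
\]
Also $\E\,H(Q_i)=H(Q)-\E\,\KL(Q_i,Q)$. Subtracting and using (\ref{a}), we get
\begin{equation}\label{b}
\sum_i\E\,\KL(Q_i,P_{w_{i-1}})\le2R+m\alpha(Q).
\end{equation}

Finally apply the lemma to $(\mathcal F_i)$ with $z_i=y_i$. Given $S$ and $y_{<i}$, the law of $y_i$ is $P_{\hat w}$. Hence
\begin{equation}\label{c}
\sum_i\E\,\KL(P_{\hat w},P_{w_{i-1}})\le R.
\end{equation}
By (F1), for each $i$ the quantity $\E\,h^2(Q,P_{\hat w})$ is at most three times the sum of the $i$th terms of (\ref{a}), (\ref{b}) and (\ref{c}). Averaging over $i$ proves the first claim. The second follows from (F2), because $P_w\le e^{2\Lambda}P_{w'}$ for all $w,w'\in W$.
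\end{proof}

\section{Boolean Functions and Main Results}
We first determine what the best learner can do. The key point is that a model of small size approximates only a few essentially different sets. The proof builds a splitting tree, in the spirit of Mendelson and Vershynin \cite{MV}, and charges the entropy of each split to the variance of the parameter.

\begin{lemma}\label{pack}
Let $0<\theta\le1/e$. Let $\mathcal A$ be a family of sets with $\alpha(U_A)\le\theta/16$ for all $A\in\mathcal A$, and $\TV(U_A,U_{A'})\ge\theta$ for all distinct $A,A'\in\mathcal A$. Then
\[
\log|\mathcal A|\le200\Lambda^2\log(1/\theta)+2\Lambda+3.
\]
\end{lemma}
\begin{proof}
Let $w_A$ attain $\alpha(U_A)$. Sort the sets into classes according to the interval $[1.5^j,1.5^{j+1})$ that contains $|A|$. Take one set from every fourth nonempty class. This gives $A_1,\dots,A_J$ with $|A_{i+1}|\ge3|A_i|$. The disjoint sets $D_i=A_i\setminus\bigcup_{j<i}A_j$ have $U_{A_i}(D_i)\ge\frac12$. By (F1), $P_{w_{A_i}}(D_i)\ge\frac14$, so any fixed $P_w$ gives each $D_i$ mass at least $e^{-2\Lambda}/4$. Hence there are at most $16e^{2\Lambda}$ nonempty classes.

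Put $K=200\log(1/\theta)$. Let $\mathcal G$ be a nonempty subfamily of one class, let $A$ be uniform in $\mathcal G$, and let $\bar w=\E w_A$. It remains to prove
\begin{equation}\label{ind}
\log|\mathcal G|\le K\rho^2\,\E\|w_A-\bar w\|^2,
\end{equation}
since the right side is at most $K\Lambda^2$. We use induction on $|\mathcal G|$. The case of one set is trivial, so let $|\mathcal G|\ge2$. Define
\[
\pi_x=\Pr[x\in A],\quad N=\E|A|,\quad T=\sum_x\pi_x\log\frac1{\pi_x},\quad c_x=\E\big[(w_A-\bar w)1_{x\in A}\big].
\]
Let $A'$ be an independent copy of $A$. If $A'\ne A$ then $|A\triangle A'|\ge\theta|A|$, so
\begin{equation}\label{T}
T\ge\sum_x\pi_x(1-\pi_x)=\tfrac12\E|A\triangle A'|\ge\theta N/4.
\end{equation}
Within a class $\big||A|-|A'|\big|\le\min(N/2,|A\triangle A'|)$. Therefore
\[
\E\Big[|A|\log\frac{|A|}N\Big]\le\frac{\mathrm{Var}|A|}N=\frac{\E(|A|-|A'|)^2}{2N}\le\frac T2.
\]
Gibbs' inequality gives $\sum_x\pi_xl(\bar w,x)\ge T+N\log N$. The choice of $w_A$ gives $\sum_{x\in A}l(w_A,x)\le|A|(\log|A|+\theta/16)$. Taking subgradients at $\bar w$, we obtain
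\begin{equation}\label{cov}
\rho\sum_x\|c_x\|\ge\E\sum_{x\in A}\big[l(\bar w,x)-l(w_A,x)\big]\ge T-\frac T2-\frac{\theta N}{16}\ge\frac T4.
\end{equation}

Next we bound the binary entropies $H_x=\pi_x\log(1/\pi_x)+q_x\log(1/q_x)$, where $q_x=1-\pi_x$. If $\pi_x\le\frac12$, then $q_x\log(1/q_x)\le\pi_x\le2\pi_x\log(1/\pi_x)$. At most $2N$ points have $\pi_x>\frac12$. For these, $q_x\log(1/q_x)\le q_x\log(1/\theta)+\theta$ and $q_x\le2\pi_x\log(1/\pi_x)$. With (\ref{T}) this yields
\[
\sum_xH_x\le T+2T\log(1/\theta)+2\theta N\le11T\log(1/\theta).
\]

We claim that some $x$ with $0<\pi_x<1$ satisfies
\begin{equation}\label{split}
H_x\le K\rho^2\frac{\|c_x\|^2}{\pi_xq_x}.
\end{equation}
Otherwise, since $c_x=0$ when $\pi_x\in\{0,1\}$, the Cauchy--Schwarz inequality gives $\rho\sum_x\|c_x\|\le(T\sum_xH_x/K)^{1/2}\le T\sqrt{11/200}<T/4$. This contradicts (\ref{cov}).

Split $\mathcal G$ into $\mathcal G_1$ and $\mathcal G_0$ according to whether a set contains this $x$. Then
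\[
\log|\mathcal G|=H_x+\pi_x\log|\mathcal G_1|+q_x\log|\mathcal G_0|.
\]
The fraction in (\ref{split}) is the variance of $\E[w_A\mid1_{x\in A}]$. The induction hypothesis and the law of total variance now give (\ref{ind}).
\end{proof}

The lemma suggests the following learner. Put $c_0=1/(64C_1)$.

\begin{algorithm}
\textbf{Input}: a model, an accuracy $\epsilon$, and satisfying assignments $x_1,\dots,x_m$\;
Set $\theta=16c_0\epsilon$\;
Among the sets $A$ with $\alpha(U_A)\le c_0\epsilon$, fix a maximal family $\mathcal A$ whose uniform distributions are at pairwise variation distance at least $\theta$\;
\textbf{Output}: the member of $\{U_A:A\in\mathcal A\}$ selected by (F3)\;
\caption{Selection from a packing}
\end{algorithm}

\begin{theorem}\label{opt}
Let $\Lambda$ and $1/\epsilon$ exceed a large absolute constant, and let $\delta\le\frac14$. A learner knows a model of size at most $\Lambda$ and receives samples from $U_{f^{-1}(1)}$, where $\alpha(U_{f^{-1}(1)})\le c_0\epsilon$. In the worst case, the number of samples necessary and sufficient for variation distance $\epsilon$ with probability $1-\delta$ is
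\[
\Theta\Big(\frac{\Lambda^2\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\Big).
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} By maximality and (F1), the list in Algorithm 1 has a member with $h^2\le2\theta=\epsilon/(2C_1)$ from the target. By (F3) and (\ref{flat}), the output is within variation distance $\epsilon$ with probability $1-\delta$ once $m\ge2C_1\log(|\mathcal A|/\delta)/\epsilon$. Now apply Lemma \ref{pack}.

\emph{Lower bound.} This is a coupon collector argument, like those used for proper PAC learning \cite{BHMZ}. Let $L=\log(32/c_0)$ and $t=\lfloor\Lambda^2/(2L^2)\rfloor$. Choose $D=2^n$ so that $p=t/D$ lies in $[8\epsilon,16\epsilon)$. Take $P_w(x)\propto e^{w_x}$ on the ball of radius $L\sqrt t$ in $\mathbb R^X$. Here $\rho=\sqrt2$, so the size is at most $\Lambda$.

Let $f$ reject a uniformly random set $F$ of $t$ points and accept the others. Thus $f$ is a CNF with $t$ clauses. The parameter $w=-L1_F$ shows that $\alpha(U_{X\setminus F})\le2pe^{-L}\le c_0\epsilon$.

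Let $\hat F$ consist of the points to which the output gives mass below $1/(2(D-t))$. Each point of $\hat F\triangle F$ adds at least $1/(2D)$ to the $l_1$ error. Success therefore implies $|\hat F\triangle F|\le4D\epsilon\le t/2$, and so $|\hat F|\le3t/2$ and $|\hat F\cap F|\ge t/2$. Let $Z$ be the set of unobserved points. Given the sample and the output, $F$ is a uniform $t$-subset of $Z$. By Markov's inequality the conditional probability of success is at most $3t/|Z|$.

Suppose $m\le\frac D8\log(1/p)$. Then $|Z\setminus F|$ has mean at least $\frac D2e^{-4m/D}\ge t/(2\sqrt p)\ge60t$. It is a sum of negatively correlated indicators, so its variance is at most its mean. Chebyshev's inequality gives $\Pr[|Z|<30t]\le\frac1{15}$. The learner thus succeeds with probability at most $\frac1{15}+\frac1{10}$. This proves that $m=\Omega(\Lambda^2\log(1/\epsilon)/\epsilon)$.

For the second term, fix $F$. The targets $U_X$ and $U_{X\setminus F}$ are both admissible and are at distance $p>2\epsilon$. The laws of their samples overlap in mass $(1-p)^m$. Hence $2\delta\ge(1-p)^m$, which gives $m=\Omega(\log(1/\delta)/\epsilon)$.
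\end{proof}

\textbf{A model that misleads ERM}: We describe the remaining models on convenient finite sets of outcomes, with target $P_0$. Every $P_0(z)$ will be a multiple of $2^{-n}$ for some $n$. We may then replace $z$ by $2^nP_0(z)$ points of $X$ that share its probability equally. This only adds constants to the losses. It preserves all distances within the model and makes $P_0=U_X$.

Let $\lambda$ exceed a large absolute constant. Let $m\ge\lambda^2$ and $3\le k\le10\lambda$, and let $\mu\in[0,2/m^2]$ be a dyadic rational. Choose a power of two $\eta$ such that
\[
\beta^2:=20k\eta\in\Big(\frac{\lambda}{2\sqrt m},\frac\lambda{\sqrt m}\Big],\qquad\text{and put}\quad d=\lceil100\beta^2m\rceil.
\]
Then $\beta\le1$ and $\eta\le1/60$. For $v$ in the unit ball of $\mathbb R^d$ let $M(v)=1-\mu-\eta e^{-k\|v\|^2}$, so that $M\ge0.9$. There are three kinds of outcomes:
\begin{itemize}
\item a \emph{common} outcome $y\in\{-1,1\}^d$ has probability $M(v)G_{\beta v}(y)$;
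\item one \emph{rare} outcome has probability $\eta e^{-k\|v\|^2}$;
\item one \emph{spare} outcome, present only if $\mu>0$, has probability $\mu$.
\end{itemize}

\begin{lemma}\label{base}
These losses are convex and $O(\lambda)$-Lipschitz. With probability at least $0.9$, a sample of size $m$ from $P_0$ contains the rare outcome but not the spare one, and its total loss $\Phi(v)$ has a unique minimizer $\hat v$, which satisfies $\|\hat v\|=1$.
\end{lemma}
\begin{proof}
The rare loss is convex and $2k$-Lipschitz. We have $\|\nabla M\|\le2k\eta$ and $\nabla^2M\preceq2k\eta I$. Hence $\|\nabla\log M\|\le\beta^2/9$ and $\nabla^2\log M\preceq(\beta^2/9)I$. Since $\frac19<0.4$, every common loss is strictly convex. Its gradient has norm at most $\beta^2/9+2\beta\sqrt d=O(\lambda)$.

Let $r$ and $s$ count the rare and the common samples, and let $Z\in\mathbb R^d$ be the sum of the common ones. The spare outcome appears with probability at most $2/m$. By Chebyshev's inequality, $0<r<2\eta m$ except with probability $1/(\eta m)\le400/\sqrt m$. On these good events $s\ge m/2$. Given $s$, the variable $\|Z\|^2$ has mean $sd$ and variance at most $2s^2d$. So $\|Z\|^2\ge md/4$ except with probability $8/d$. For large $\lambda$ the three failure probabilities sum to at most $0.1$.

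On the remaining event $\Phi$ is strictly convex, and throughout the ball
\[
\|\nabla\Phi(v)+\beta Z\|\le2kr+s\beta^2/9+s\beta^2\le2\beta^2m,\qquad\|\beta Z\|\ge5\beta^2m.
\]
The gradient never vanishes, so the minimizer lies on the sphere.
\end{proof}

\begin{theorem}\label{tv}
There is an absolute constant $c>0$ such that, for all large $\Lambda$ and all $m\ge\Lambda^2$, some model of size at most $\Lambda$ contains $U_X$ and has the following property. On $m$ samples from $U_X$, with probability at least $0.9$, the ERM is unique and
\[
\TV(U_X,P_{\hat w})\ge c\Big(\frac{\Lambda}{\sqrt m}\Big)^{1/2},\qquad\TV(U_X,[P_{\hat w}])\ge\frac{c\Lambda}{\sqrt m}.
\]
\end{theorem}
\begin{proof}
Use Lemma \ref{base} with $k=3$, $\mu=0$ and $\lambda$ a small constant multiple of $\Lambda$. For a uniform $y$, the Paley--Zygmund inequality and symmetry give $\Pr[\langle\hat v,y\rangle\le-\frac12]\ge\frac3{32}$. On this event $G_{\beta\hat v}(y)\le e^{-\beta/2}G_0(y)$. So $\TV(G_0,G_{\beta\hat v})\ge\beta/32$. As $0\le M(\hat v)-M(0)\le\eta\le\beta/60$, we get
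\[
\TV(P_0,P_{\hat v})\ge0.9\beta/32-\beta/60\ge\beta/100.
\]

Now view $P=P_{\hat v}$ on $X$. If $[P]=U_A$, then $A$ maximizes $|A|^{-1/2}\sum_{x\in A}\sqrt{P(x)}$. Call the maximum $\sigma$. We have $h^2(G_0,G_{\beta\hat v})\le\KL(G_0,G_{\beta\hat v})\le\beta^2/2$, so the choice $A=X$ shows that $\sigma\ge0.9(1-\beta^2/4)\ge\frac12$. Comparing $A$ with $A\setminus\{x\}$ shows that every $x\in A$ has
\[
\sqrt{P(x)}\ge\sigma\big(\sqrt{|A|}-\sqrt{|A|-1}\big)\ge2^{-n/2}/4.
\]
The points that make up the rare outcome have $P(x)=e^{-3}2^{-n}<2^{-n}/16$. So $A$ misses all of them, and $\TV(U_X,U_A)\ge\eta$.
\end{proof}

By (F1) and (\ref{round}), both bounds match Theorem \ref{erm} up to constants.

\textbf{Amplifying the error}: The ERM above suppresses the rare outcome by a factor $e^{-k}$. We now divide that outcome into many pieces, and suppress the \emph{unobserved} pieces by a further factor $e^{-\Omega(\lambda)}$. For this we adapt the function of Feldman \cite{Fel}, which is built from nearly orthogonal vectors. As in \cite{BL}, a small linear term that records the sample makes the minimizer unique.

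The new difficulty is that the removed probability must reappear on outcomes whose losses are also convex. We switch Feldman's function on only where the rare mass is already negligible. The removed mass can then be absorbed by outcomes that the sample is unlikely to contain.

\begin{theorem}\label{kl}
There is an absolute constant $c>0$ such that, for all large $\Lambda$ and all $m\ge\Lambda^2$, some model of size at most $\Lambda$ contains $U_X$ and has the following property. On $m$ samples from $U_X$, with probability at least $0.9$, the ERM is unique and
\[
\KL(U_X,P_{\hat w})\ge\frac{c\Lambda^2}{\sqrt m\,\log m}.
\]
\end{theorem}
\begin{proof}
Let $\lambda$ be a small constant multiple of $\Lambda$. If $\log m>\lambda$, the claim follows from Theorem \ref{tv} and (F1). Otherwise start from the model of Lemma \ref{base}, with $k=10\log m$ and a power of two $\mu\in[m^{-2},2m^{-2})$.

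\emph{The parameters.} Let $N\in[2m,4m)$ be a power of two. For the nonempty sets $J\subseteq[N]$ choose unit vectors $u_J\in\mathbb R^{12N}$ with pairwise inner products at most $\frac12$. Normalized random sign vectors work, by Hoeffding's inequality and $4^Ne^{-12N/8}<1$. Put $u_\emptyset=0$. The parameter is $w=(v,u,a)$, where $\|v\|\le1$ and
\[
(u,a)\in\Pi=\mathrm{conv}\big\{(u_J,1_J/\sqrt N):J\subseteq[N]\big\}.
\]
Thus $B\le\sqrt3$, and the dimension is $d'=d+13N=O(m)$. For $j\in[N]$ define
\begin{align*}
\psi_j(w)&=\sum_{J\ni j}\big(\|v\|^2+\langle u,u_J\rangle-1.9\big)_+^3,\\
\phi_j(w)&=\lambda\psi_j(w)+\tau\Big(a_j-\frac1{2m}\sum_{i=1}^Na_i\Big),
\end{align*}
where $\tau>0$ is chosen below. The term of $J$ is nonzero only if $\|v\|^2>0.9$ and $\langle u,u_J\rangle>0.9$. Since $\|u_J+u_{J'}\|\le\sqrt3<1.8$, at most one term is nonzero at any $w$. So $\psi_j$ is convex and twice continuously differentiable, and its gradient and Hessian have norm $O(1)$.

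\emph{The outcomes.} Keep the common outcomes. Replace the rare outcome by $N$ outcomes $j\in[N]$, and the spare one by outcomes $z\in\{-1,1\}^{d'}$, with
\[
P_w(j)=\frac\eta Ne^{-k\|v\|^2-\phi_j(w)},\qquad P_w(z)=\big(\mu+\Delta(w)\big)G_{w/m}(z),
\]
where
\[
\Delta(w)=\frac\eta N\sum_{j=1}^Ne^{-k\|v\|^2}\big(1-e^{-\phi_j(w)}\big).
\]
The total mass is exactly one. Also $\phi_j(0)=\Delta(0)=0$, so the three kinds of outcomes keep their probabilities under $P_0$, and all values of $P_0$ are dyadic.

\emph{Convexity and size.} Suppose first that $\tau=0$. Then $\Delta$, its gradient and its Hessian vanish wherever $\|v\|^2\le0.9$. Elsewhere their norms are $O(e^{-0.9k}(k+\lambda)^2)=O(m^{-8})$. By continuity we can fix $\tau>0$ so that all three norms are at most $m^{-7}$ on $W$, and the linear term of each $\phi_j$ has absolute value at most $1$ and gradient of norm at most $1$.

The rare losses are then convex and $O(\lambda)$-Lipschitz. For the spare losses, $\mu+\Delta\ge m^{-2}/2$ and $\nabla^2\log(\mu+\Delta)\preceq2m^{-5}I$. This is outweighed by the Hessian of $-\log G_{w/m}(z)$, which is at least $0.4m^{-2}I$. So these losses are convex, with gradients of norm at most $2m^{-5}+2\sqrt{d'}/m=O(1)$. We have built a model of size $O(\lambda)$, which is at most $\Lambda$.

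\emph{The minimizer.} Work on the event of Lemma \ref{base}. Let $n_j$ count the occurrences of $j$, and let $r=\sum_jn_j$, so that $1\le r\le m$. Up to an additive constant, the total loss is
\[
\Phi(v)+\lambda\sum_jn_j\psi_j(w)+\tau\sum_j\Big(n_j-\frac r{2m}\Big)a_j.
\]
Let $J=\{j:n_j=0\}$. Then $|J|\ge N/2$. The first term is minimized only at $v=\hat v$. In the third term the coefficient of $a_j$ is negative for $j\in J$ and positive otherwise. Its only minimizer in $\Pi$ is therefore $(u_J,1_J/\sqrt N)$.

At $\hat w=(\hat v,u_J,1_J/\sqrt N)$ we have $\psi_j=10^{-3}$ for $j\in J$ and $\psi_j=0$ for $j\notin J$. So the middle term, which is nonnegative, vanishes there. Hence $\hat w$ is the unique ERM.

\emph{Its risk.} Each $j\in J$ has $\log(P_0(j)/P_{\hat w}(j))\ge k+\lambda/1000-1\ge1+\lambda/1000$. Write the divergence as the sum, over all outcomes, of the nonnegative terms $P_0\log(P_0/P_{\hat w})-P_0+P_{\hat w}$. Keeping only the outcomes in $J$ gives
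\[
\KL(P_0,P_{\hat w})\ge\frac\eta2\cdot\frac{\lambda}{1000}=\Omega\Big(\frac{\lambda^2}{\sqrt m\,\log m}\Big).
\]
\end{proof}

\section{Conclusion}
Under the convex-Lipschitz-bounded assumption of \cite{PP}, learning from satisfying assignments takes $\Theta(\Lambda^2\log(1/\epsilon)/\epsilon)$ samples at constant confidence. ERM succeeds in every dimension, but it needs $\Theta(\Lambda^2/\epsilon^4)$ samples, or $\Theta(\Lambda^2/\epsilon^2)$ after rounding. Its worst excess risk in a well-specified model is $\Lambda^2/\sqrt m$ up to a factor of $\log m$, a gap that we have not closed. Our bounds concern samples, and we do not know whether the rate of Algorithm 1 can be reached in polynomial time.

\end{document}
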